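\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defn}[prop]{Definition}
\newcommand{\re}{\mathbb{R}}

\title{A level-set proof of the reference price criterion\\ for optimal energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flatley, MacKay and Waterson showed that an operating strategy for an energy store is optimal if it admits a reference price satisfying complementary slackness conditions. We give a short proof of this result in its full generality, including leakage, arbitrary cost functionals and additional operating constraints. Integration by parts is replaced by one observation: across a maximal period in which the reference price exceeds a threshold, no competing strategy can release more energy, once leakage is accounted for. As a supplement, we treat stores with running costs, well-separated continuous capacity bounds and no additional constraints. If a reference price and best responses to constant prices exist, then any finite number of steps of a variant of their forward algorithm follows an optimal strategy.
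\end{abstract}

\section{Introduction}
An energy store earns money by moving electricity from cheap periods to expensive ones. Its decisions are linked across time by its finite capacity. This link can be removed by attaching a notional value, or \emph{reference price}, to stored energy. Suppose that a feasible strategy is a best response to such a price, and that the price rises only when the store is full and falls only when it is empty. Then the strategy is optimal. This is the main result of Flatley, MacKay and Waterson \cite[Proposition 2.1]{FMW}. It requires no convexity, and the cost may be any functional of the strategy.

Some work on storage proceeds through value functions (see \cite{Gir} for a recent convex example), or asks how far ahead prices must be known \cite{Prat}. The work closest to ours uses duality. Cruise, Flatley, Gibbens and Zachary \cite[Theorem 1]{CFGZ} prove the discrete-time criterion by summation by parts. The proof in \cite{FMW} is its continuous counterpart: it partitions the time interval, integrates by parts on each piece, regroups the boundary terms into jumps, and checks the signs of the two resulting sums. Horsley and Wrobel \cite{HW} had earlier studied pumped storage using a shadow price of bounded variation. For prices of that kind, the calculation can be condensed by quoting the Stieltjes integration by parts formula.

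In this paper, we keep the standard opening inequality of Lagrangian sufficiency \cite{Eve} and remove the calculation which follows it. Fix a threshold, and consider a maximal interval on which the reference price exceeds it. The price crosses upwards at the start, so no competitor holds more energy then. It crosses downwards at the end, so no competitor holds less. Integrating this comparison over the threshold proves the result. The tool is the layer-cake formula \cite[Section 1.13]{LL}. Treating one threshold at a time is familiar from total variation minimization \cite{CD}, and trading at crossings recalls Doob's upcrossing argument. We have not seen the storage criterion proved in this way.

The earlier proofs are already short, so the gain lies in what has to be checked. Firstly, there is no common partition and there are no boundary terms to regroup. Secondly, jumps and smooth changes of the price are handled by the same comparison. Finally, the derivative of the price is never integrated, either as a function or as a measure. In particular we do not need bounded variation, which the Stieltjes formula assumes and which the hypotheses of \cite{FMW} do not imply.

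The paper is organized as follows. The rest of this section describes the model. Section~2 contains the main result and its complete proof. Section~3 is a supplement, under further assumptions, which applies the proof to a variant of the algorithm of \cite{FMW}. Section~4 gives an example and Section~5 concludes.

\subsection{The storage model}
We use the model of \cite{FMW}. Fix a horizon $T>0$, a leakage rate $\alpha\geq0$ and, for each $t\in[0,T]$, a set $U(t)\subset\re$ of permitted charging rates. A function on $[0,T]$ is \emph{piecewise continuous} (or \emph{piecewise differentiable}) if it has finite one-sided limits everywhere and is continuous (or differentiable) outside a finite set. Such a function is bounded.

A \emph{strategy} is a piecewise continuous $q$ with $q(t)\in U(t)$ for all $t$. It produces the \emph{level}
\begin{equation}\label{level}
\ell[q](t)=e^{-\alpha t}\Big(\ell_0+\int_0^te^{\alpha s}q(s)\,ds\Big).
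\end{equation}
The capacity bounds are arbitrary functions $E^-\leq E^+$ on $[0,T]$ with $E^-(0)=E^+(0)=\ell_0$ and $E^-(T)=E^+(T)$. We call $q$ \emph{full} at $t$ if $\ell[q](t)=E^+(t)$, and \emph{empty} at $t$ if $\ell[q](t)=E^-(t)$.

Any further constraints on $q$, such as ramping limits, form a set $\Gamma$. We put $S[q]=0$ if $q$ obeys them all and $S[q]=1$ otherwise. The cost $C[q]$ is an arbitrary real-valued functional.

\begin{defn}[Admissibility and optimality]
A strategy $q$ is admissible if $S[q]=0$ and $E^-\leq\ell[q]\leq E^+$ on $[0,T]$. It is optimal if it is admissible and no admissible strategy costs less.
\end{defn}

\section{Characterization of optimal strategies}
The following is \cite[Proposition 2.1]{FMW}.

\begin{prop}[Reference price criterion]\label{main}
Let $q^*$ be admissible, let $\rho\in\re$, and let $\mu:[0,T]\to\re$ be piecewise differentiable. Assume that:
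\begin{enumerate}[(i)]
\item among all strategies $q$, the strategy $q^*$ minimizes
\[
C[q]-\int_0^Te^{\alpha t}\mu(t)q(t)\,dt+\rho S[q];
\]
\item at each $t\in(0,T)$ where it exists, the derivative $\mu'(t)$ is non-negative if $q^*$ is full, non-positive if $q^*$ is empty, and zero if $q^*$ is neither;
\item at every other $t\in(0,T)$, the same holds for the jump $\mu(t^+)-\mu(t^-)$.
\end{enumerate}
Then $q^*$ is optimal.
\end{prop}

\begin{proof}
Change finitely many values of $\mu$ to make it right-continuous; this does not affect (i). By the mean value theorem, (ii) and (iii) give
\begin{equation}\label{M}
\begin{aligned}
&\text{$\mu$ is non-increasing on each open interval where $q^*$ is never full,}\\
&\text{$\mu$ is non-decreasing on each open interval where $q^*$ is never empty.}
\end{aligned}
\end{equation}

Let $q$ be admissible and put $h(t)=e^{\alpha t}\big(\ell[q^*](t)-\ell[q](t)\big)$. Then $h(0)=h(T)=0$, and by \eqref{level}, $h$ is the integral of $h'=e^{\alpha t}(q^*-q)$. Write $c=\inf\mu$ and $A_\lambda=\{t\in(0,T):\mu(t)>\lambda\}$. Since $S[q^*]=S[q]=0$, condition (i) and Fubini's theorem give
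\begin{equation}\label{cake}
C[q^*]-C[q]\;\leq\;\int_0^T\mu h'\,dt\;=\;\int_0^T(\mu-c)h'\,dt\;=\;\int_c^\infty\Big(\int_{A_\lambda}h'\,dt\Big)d\lambda .
\end{equation}

By right-continuity, $A_\lambda$ is the union of countably many maximal intervals of positive length. Let one of them have endpoints $a<b$. If $h(a)<0$, then $a>0$ and $\ell[q^*]<\ell[q]\leq E^+$ near $a$. By \eqref{M}, $\mu$ is non-increasing near $a$, so the interval extends to the left of $a$, contrary to maximality. Likewise, if $h(b)>0$, then $b<T$ and $q^*$ is not empty near $b$, so the interval extends to the right. Hence
\begin{equation}\label{ends}
h(a)\geq0\geq h(b).
\end{equation}
Each interval therefore contributes $h(b)-h(a)\leq0$ to the inner integral in \eqref{cake}, and $C[q^*]\leq C[q]$.
\end{proof}

We call $\mu$ a \emph{reference price} for $q^*$ when the hypotheses of Proposition~\ref{main} hold, and from now on we take it to be right-continuous.

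Differentiability served only to obtain \eqref{M}. The proof thus applies to every bounded right-continuous $\mu$ satisfying (i) and \eqref{M}. Even under the original hypotheses, $\mu$ can have infinite variation. If $E^+-E^-$ shrinks to zero as $t\downarrow0$, the store may fill and empty infinitely often, with $\mu$ swinging between $\pm1/n$ on the $n$th cycle counted backwards in time.

\section{Determination of optimal strategies for running costs}
The criterion is used in \cite{FMW}, following \cite{CFGZ}, to build a strategy forwards in time. We give a short treatment of a variant of that construction. Throughout this section we assume the following.
\begin{enumerate}
\item[(A1)] $\Gamma=\emptyset$ and $C[q]=\int_0^TL(s,q(s))\,ds$, with an integrable integrand for every strategy.
\item[(A2)] On $(0,T)$, the bounds $E^\pm$ are continuous and $\inf(E^+-E^-)>0$.
\item[(A3)] For every constant $\lambda\in\re$, some strategy $x$ minimizes $\int_0^TF_\lambda(x)\,ds$.
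\end{enumerate}
Here, for a price $\nu$ which may depend on time, we write
\[
F_\nu(x)(s)=L(s,x(s))-e^{\alpha s}\nu(s)x(s).
\]

\subsection{Preliminary results and definitions}
By (A2), a strategy which is not full at $t\in(0,T)$ is not full nearby, and similarly for empty. It also cannot be both full and empty at $t$. Hence \eqref{M} is equivalent to (ii) and (iii) for right-continuous, piecewise differentiable $\mu$. The first lemma is the equality case of the proof above.

\begin{lemma}[A common reference price]\label{common}
If $\mu$ is a reference price for $q^*$, then it is a reference price for every optimal strategy $q$.
\end{lemma}
\begin{proof}
All members of \eqref{cake} now vanish. Thus $q$ satisfies (i), and for almost every $\lambda>c$, \eqref{ends} reads $h(a)=h(b)=0$ on every maximal interval of $A_\lambda$.

Suppose that $0<s<t<T$ and $\mu(s)<\mu(t)$. Choose such a $\lambda$ strictly between these values. The maximal interval containing $t$ has its left endpoint $a$ in $[s,t]$. The strategy $q^*$ is full at $a$, since otherwise \eqref{M} would extend the interval to the left. As $h(a)=0$, the strategy $q$ is full at $a$ too. Similarly, if $\mu(s)>\mu(t)$, then $q$ is empty somewhere in $[s,t]$. So \eqref{M} holds for $q$.
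\end{proof}

A \emph{$\nu$-response} on an interval $I$ is a minimizer of $\int_IF_\nu(x)\,ds$ among strategies restricted to $I$. Since strategies can be spliced, restrictions and concatenations of $\nu$-responses are again $\nu$-responses.

\begin{defn}[Runs]
Let $\tau<\sigma\leq t\leq T$ and $\lambda\in\re$. Let $y$ be the level produced by a $\lambda$-response on $[\tau,t]$, starting from $y(\tau)=m$. We call $y$ a run from $(\tau,m)$, with decision time $\sigma$, if $E^-\leq y\leq E^+$ on $[\tau,t)$ and either
\[
y(\sigma)=E^+(\sigma),\quad y(t)\leq E^-(t),\qquad\text{or}\qquad y(\sigma)=E^-(\sigma),\quad y(t)\geq E^+(t).
\]
\end{defn}

A run uses no cost information beyond time $t$. It is nevertheless safe to follow it until time $\sigma$. The proof is a crossing argument of the kind used in \cite[Lemma 2.2]{FMW}.

\begin{lemma}[Localization]\label{safe}
Let $q$ be optimal and let $y$ be a run from $(\tau,\ell[q](\tau))$ with decision time $\sigma$. Then some optimal strategy has level $\ell[q]$ on $[0,\tau]$ and level $y$ on $[\tau,\sigma]$.
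\end{lemma}
\begin{proof}
The continuous function $y-\ell[q]$ is non-negative at one of $\sigma,t$ and non-positive at the other, so it vanishes at some $r\in[\sigma,t]$. On $[\tau,r]$, replace $q$ by the $\lambda$-response $x$ which produces $y$. The result is admissible. By \eqref{level}, $\int_\tau^re^{\alpha s}(x-q)\,ds=0$, so the change in cost equals $\int_\tau^r\big(F_\lambda(x)-F_\lambda(q)\big)ds\leq0$.
\end{proof}

The next proof uses the exchange of minimum and maximum from monotone comparative statics \cite{Top}. We denote these operations by $\wedge$ and $\vee$.

\begin{lemma}[Existence of runs]\label{exists}
If $q$ has a reference price $\mu$ and is neither full nor empty throughout some interval $(\tau,\tau+\varepsilon)$, then there is a run from $(\tau,\ell[q](\tau))$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first time after $\tau$ at which $q$ is full or empty. Suppose that it is full, and let $t$ be the first time in $[\sigma,T]$ at which it is empty. These times exist by (A2), because $q$ is both full and empty at $T$. By \eqref{M}, $\mu$ equals a constant $\lambda$ on $(\tau,\sigma)$, and $\mu\geq\lambda$ on $(\tau,t)$. In particular, $q$ is a $\lambda$-response on $[\tau,\sigma]$.

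Let $x$ be the $\lambda$-response given by (A3). On $(\sigma,t)$ we have
\[
F_\lambda(x\wedge q)+F_\mu(x\vee q)-F_\lambda(x)-F_\mu(q)=-e^{\alpha s}(\mu-\lambda)\max(x-q,0)\leq0 .
\]
Since $q$ is a $\mu$-response, integration shows that $x\wedge q$ is a $\lambda$-response on $[\sigma,t]$. Follow $q$ on $[\tau,\sigma]$ and then $x\wedge q$. The resulting level $y$ equals $E^+$ at $\sigma$ and never exceeds $\ell[q]$, so $y(t)\leq E^-(t)$. Stopping at the first time in $[\sigma,t]$ at which $y\leq E^-$ gives a run. If $q$ is empty at $\sigma$, exchange the two bounds and the operations $\wedge,\vee$, and reverse the comparisons of prices and levels.
\end{proof}

\subsection{The algorithm}
Start from $(\tau,m)=(0,\ell_0)$. After each step, restart from the time and level reached, until time $T$.

\medskip\noindent
\textbf{Step 1:} If there is a run from $(\tau,m)$, choose any one and follow it until its decision time.

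\smallskip\noindent
\textbf{Step 2:} Otherwise choose, if possible, a bound $E\in\{E^-,E^+\}$ with $E(\tau^+)=m$ and a time $\sigma\in(\tau,T]$, such that there is no run from $(s,E(s))$ for any $s\in(\tau,\sigma)$. Follow $E$ over $(\tau,\sigma)$.

\begin{prop}\label{alg}
Assume (A1)--(A3), and suppose that some admissible strategy has a reference price $\mu$. Whatever choices are made, the path produced by finitely many steps is an initial segment of the level of an optimal strategy with reference price $\mu$.
\end{prop}
\begin{proof}
An optimal strategy exists by Proposition~\ref{main}, and every optimal strategy has reference price $\mu$ by Lemma~\ref{common}. Suppose inductively that the path agrees with the level of an optimal $q$ until time $\tau$. Lemma~\ref{safe} deals with Step~1.

For Step~2, take $E=E^+$; the other case is symmetric. Suppose that $q$ is not full at some $s_1\in(\tau,\sigma)$. Let $s_0$ be the last time in $(\tau,s_1)$ at which it is full, or $s_0=\tau$ if there is none. In either case $E^+(s)-\ell[q](s)\to0$ as $s\downarrow s_0$. By (A2), $q$ is then neither full nor empty just after $s_0$. Lemma~\ref{exists} gives a run from $(s_0,\ell[q](s_0))$, which Step~2 excludes. So $q$ is full throughout $(\tau,\sigma)$, as required.
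\end{proof}

Suppose that the algorithm reaches $T$ in finitely many steps. Then some admissible strategy has a reference price if and only if the output is the level of such a strategy, and in that case the output is optimal. This is an analogue of \cite[Propositions 3.4 and 3.5]{FMW} for a different algorithm, and is not a restatement of them. We do not prove that $T$ is reached in finitely many steps.

\section{An illustrative example}
Take $T=3$, $\alpha=0$, $U=[-1,1]$, and $E^-=0$, $E^+=1$ on $(0,3)$. Let the store start at level $1$ and finish at level $0$. Let $L(t,w)=p(t)w+w^2/2$, so that the $\nu$-response is $\nu-p$ truncated to $[-1,1]$. Consider
\[
\begin{array}{c|ccc}
t&[0,1)&[1,2)&[2,3]\\ \hline
p(t)&1+t&4&0\\
\mu(t)&1+t&2&0\\
q^*(t)&0&-1&0
\end{array}
\]
The strategy $q^*$ is the $\mu$-response. The price $\mu$ rises while the store is full and falls only at $t=2$, when it is empty. Hence $q^*$ is optimal. For $0\leq\lambda<2$, the set $A_\lambda$ is a single interval from $\max(\lambda-1,0)$ to $2$. Across it $q^*$ releases the whole capacity, which is the content of \eqref{ends}.

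From $(\tau,1)$ with $\tau<1$ there is no run. A price $\lambda>1+\tau$ overfills the store at once, while $\lambda\leq1+\tau$ makes the level decrease strictly and pass below zero before time $2$. Step~2 therefore keeps the store full until time $1$. From there the run with $\lambda=0$ completes $q^*$.

In fact $\lambda=0$ is the only constant price whose response is admissible from $(1,1)$ up to time $3$. Yet every reference price for $q^*$ equals $1+t$ on $(0,1)$, and so is at least $2$ just after time $1$. The constant found by a forward search thus need not be a value of a reference price on that interval. Step~4 of the algorithm in \cite{FMW} tests for exactly this, and would reject $\lambda=0$ here. For this reason Proposition~\ref{alg} does not tie $\mu$ to the constants used in the runs.

\section{Conclusions}
The reference price criterion of \cite{FMW} follows, in its full generality, from comparing two levels at the endpoints of each period in which the price exceeds a threshold. Under (A1)--(A3), the equality case shows that a reference price, when one exists, serves all optimal strategies. Together with two splicing arguments, this justifies each step of a forward construction without convexity or differentiability of the running cost.

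\end{document}
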